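# A Short Convergence Proof for Gibbsian Polar Slice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbsian polar slice sampling (Schär et al., 2023) is a Markov chain method that renews first the direction and then the radius of its state. Its great circle variant is known to converge in total variation, from almost every initial value, whenever the target density is strictly positive. We give a simpler proof that needs only polar coordinates and basic integration theory. The transition kernel has an explicit density. Integrating this density over the old state gives invariance, its positivity can be read off, and a telescoping sum of squares turns these two facts into convergence. No result on slice samplers or on general Markov chains is used.

## 1. Introduction

Posterior distributions are often known only through an unnormalized density, and Markov chain Monte Carlo is a standard way to sample from them. We consider a target $\nu$ on $(\mathbb R^d,\mathcal B(\mathbb R^d))$ given by a measurable function $\varrho_\nu:\mathbb R^d\to[0,\infty)$ with finite, positive integral. Rescaling $\varrho_\nu$ does not affect the samplers below, so we take this integral to be one.

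*Polar slice sampling* (Roberts & Rosenthal, 2002) writes a state $x\ne0$ as $x=r\theta$, with radius $r>0$ and direction $\theta\in\mathbb S^{d-1}$. Let $\sigma_d$ be the surface measure on $\mathbb S^{d-1}$ and put

$$
f(x):=\|x\|^{d-1}\varrho_\nu(x),\qquad m(\mathrm dx):=\|x\|^{1-d}\,\mathrm dx=\mathrm dr\,\sigma_d(\mathrm d\theta),
$$

so that $\nu(\mathrm dx)=f(x)\,m(\mathrm dx)$. The method draws a threshold $t$ uniformly from $(0,f(x))$ and then a new state from the normalized restriction of $m$ to $\{f>t\}$. Since the second draw is rarely practical, Schär, Habeck and Rudolf (2023) replaced it by a direction update followed by a radius update. The result is *Gibbsian polar slice sampling* (GPSS).

Their Theorem 3.1 says that the first two variants of GPSS leave $\nu$ invariant. Their main result, Theorem 3.2, says that for strictly positive $\varrho_\nu$ the second variant converges to $\nu$ in total variation from $\nu$-almost every initial value. The proof imports the invariance of polar slice sampling, a reversibility theorem and a minorization for slice sampling on the sphere, and the convergence theorem for irreducible aperiodic chains.

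We prove both theorems, under the original assumptions, without any of these four results. The key observation is that the direction update has a symmetric, positive density, because two directions that are neither equal nor opposite lie on exactly one great circle.

Section 2 recalls the samplers and Section 3 states the theorems. Section 4 compares our argument with earlier ones, and Section 5 comments on its scope. Appendix A derives the one change of variables we need, and Appendix B contains the proofs.

## 2. Gibbsian Polar Slice Sampling

The state space is $G:=\{x\neq0\mid f(x)>0\}$. For $t,r>0$ and $\varphi\in\mathbb S^{d-1}$ define the slices

$$
D(t,r):=\{\theta\in\mathbb S^{d-1}\mid f(r\theta)>t\},\qquad R(t,\varphi):=\{s>0\mid f(s\varphi)>t\}.
$$

An iteration from $x=r\theta\in G$ has three steps.

1. Draw $t$ uniformly from $(0,f(r\theta))$.
2. Draw a new direction $\varphi\in D(t,r)$ as described below.
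3. Draw $s$ uniformly from $R(t,\varphi)$ and move to $x'=s\varphi$.

### Variant 1

The direction $\varphi$ is uniform on $D(t,r)$ with respect to $\sigma_d$.

### Variant 2

Here necessarily $d\ge2$. Draw $y$ from the uniform distribution $\xi_\theta$ on $\mathbb S^{d-2}_\theta:=\{y\in\mathbb S^{d-1}\mid\theta^Ty=0\}$. Then draw $\varphi$ uniformly, with respect to arc length, from the part of the great circle

$$
\{\theta\cos\omega+y\sin\omega\mid\omega\in[0,2\pi)\}
$$

that lies in $D(t,r)$.

### The Transition Kernel

As $\varrho_\nu$ is only measurable, a step may call for the uniform distribution on a set of measure $0$ or $\infty$. We then say that the step *fails*. For either variant, let $Q(x,A)$ be the probability that an iteration from $x$ does not fail and ends in $A$. We call $x\in G$ *admissible* if $Q(x,G)=1$.

## 3. Validation – Invariance and Convergence

The first statement requires no further assumption on the target.

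**Theorem 3.1.** *For both variants, $\nu$-almost every state is admissible and $\nu Q=\nu$.*

We will see that $Q(x,\cdot)$ is absolutely continuous with respect to $\nu$. A chain started at an admissible state therefore almost surely never fails, and it does not matter how the algorithm is defined upon failure.

**Theorem 3.2.** *Let $\varrho_\nu$ be strictly positive. For both variants and every admissible $x_0$, in particular for $\nu$-almost every $x_0$,*

$$
\lim_{n\to\infty}\ \sup_{A\in\mathcal B(\mathbb R^d)}|Q^n(x_0,A)-\nu(A)|=0 .
$$

These statements contain Theorems 3.1 and 3.2 of Schär et al. (2023). They also identify the initial values that are left out: those from which the first iteration is already undefined with positive probability. Such values can exist, as one sees by raising a standard Gaussian density at a single nonzero point. For lower semicontinuous densities there are none in $G$, see Remark B.5.

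## 4. Related Work

Schär et al. (2023) obtain invariance in stages. They show that each partial update is reversible on each slice, and then transfer invariance from polar slice sampling through a lemma on hybrid slice samplers. For the great circle update they cite Habeck et al. (2025), whose argument rests on an invariant measure on the unit tangent bundle of the sphere. For convergence they take a minorization from the same work, deduce irreducibility and aperiodicity, and apply Theorem 1 of Tierney (1994).

Formula (3) below is an exact counterpart of their lower bound on $Q$, in which the same minimum of three density values appears. Having an identity is what shortens the proof. It yields invariance as well as positivity, and it shows that $Q$ has no singular part, so that the few lines of Lemma B.4 can replace Tierney's theorem.

Two later works treat GPSS under other hypotheses. Bitterlich et al. (2025) prove invariance and ergodicity of a delayed acceptance version for lower semicontinuous densities, again through kernels on slices and general Markov chain theory. Rudolf & Schär (2026) prove dimension-independent spectral gaps for classes of rotationally invariant targets.

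Our tools have clear precedents. Computing a symmetric density from the line through two points is the classical treatment of hit-and-run (Smith, 1984; see also Bélisle et al., 1993). Lemma B.1 does the same with great circles.

The statement of Lemma B.4 is also known. Forré (2026, Theorem B) gives a self-contained proof by an overlap bound and a renormalization, with the same reduction to bounded densities that we use. Gerlach & Glück (2017) give a short proof of a related result for semigroups. We instead sum the decrements of a monotone functional, in the spirit of Yu (2008), who uses relative entropy for two-block Gibbs samplers. Our functional is the squared $L^2$ norm, and (4) is a form of the standard identity for its decrement (cf. Fill, 1991).

## 5. Discussion

Invariance and convergence of GPSS both follow from one formula for its transition density. The only facts used about the direction update are that it has a symmetric, positive density on the slice and that it is defined from almost every direction. The proof therefore covers any other direction update with these properties. Like the original theorems, it gives no rate and does not treat the stepping-out and shrinkage procedures of the third variant of GPSS.

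## A. Formal Derivation

We start from the polar coordinates formula (Folland, 1999, Theorem 2.49), in which $\sigma_1$ is the counting measure on $\{-1,1\}$.

**Proposition A.1.** *For $n\ge1$ and measurable $g:\mathbb R^n\to[0,\infty]$,*

$$
\int_{\mathbb R^n}g(z)\,\mathrm dz=\int_0^\infty\!\int_{\mathbb S^{n-1}}g(r\theta)\,r^{n-1}\,\sigma_n(\mathrm d\theta)\,\mathrm dr .
$$

For $d\geq 2$ and $\theta,\varphi\in\mathbb S^{d-1}$ with $\varphi\ne\pm\theta$, put

$$
w(\theta,\varphi):=\frac{2\,\bigl(1-(\theta^T\varphi)^2\bigr)^{1-d/2}}{\sigma_{d-1}(\mathbb S^{d-2})},
$$

and let $w(\theta,\pm\theta):=1$. This function is symmetric and strictly positive.

**Corollary A.2.** *For $\theta\in\mathbb S^{d-1}$ and measurable $g:\mathbb S^{d-1}\to[0,\infty]$,*

$$
\int_{\mathbb S_\theta^{d-2}}\int_0^{2\pi}g(\theta\cos\omega+y\sin\omega)\,\mathrm d\omega\,\xi_\theta(\mathrm dy)=\int_{\mathbb S^{d-1}}g(\varphi)\,w(\theta,\varphi)\,\sigma_d(\mathrm d\varphi).\tag{1}
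$$

*In particular, a Borel set is $\sigma_d$-null if and only if $\xi_\theta$-almost every great circle through $\theta$ meets it in length zero.*

*Proof.* Let $c:=\sigma_{d-1}(\mathbb S^{d-2})$. Write $z\notin\mathbb R\theta$ as $u\theta+vy$ with $u\in\mathbb R$, $v>0$ and $y\in\mathbb S^{d-2}_\theta$, and then $(u,v)=(r\cos\omega,r\sin\omega)$ with $\omega\in(0,\pi)$. Polar coordinates in $\theta^\perp$ and in the $(u,v)$-plane give

$$
\mathrm dz=c\,v^{d-2}\,\mathrm du\,\mathrm dv\,\xi_\theta(\mathrm dy)=r^{d-1}\mathrm dr\cdot c\,(\sin\omega)^{d-2}\,\mathrm d\omega\,\xi_\theta(\mathrm dy).
$$

By Proposition A.1 in $\mathbb R^d$, the second factor is $\sigma_d(\mathrm d\varphi)$ in the coordinates $\varphi=\theta\cos\omega+y\sin\omega$. As $\sin^2\omega=1-(\theta^T\varphi)^2$, the range $\omega\in(0,\pi)$ contributes half of the right side of (1). The range $(\pi,2\pi)$ contributes the same amount, by the substitution $(\omega,y)\mapsto(2\pi-\omega,-y)$. ∎

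## B. Proofs

We use the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$, and read $u/v$ as $u\cdot(1/v)$. With these, a uniform draw from a set $S$ of measure $|S|$ has density $\mathbb 1_S/|S|$ on the event that it does not fail. This includes the cases $|S|\in\{0,\infty\}$, where the density vanishes almost everywhere.

Let $b(t,\varphi)$ be the Lebesgue measure of $R(t,\varphi)$. Since $\int f\,\mathrm dm=1$, Markov's inequality shows that for $\sigma_d$-almost every $\varphi$,

$$
b(t,\varphi)\le\frac1t\int_0^\infty f(s\varphi)\,\mathrm ds<\infty\qquad\text{for all }t>0.\tag{2}
$$

**Lemma B.1.** *For each variant there is a function $k_{t,r}(\theta,\varphi)\in(0,\infty]$, jointly measurable and symmetric in $(\theta,\varphi)$, such that the direction update from $\theta\in D(t,r)$ returns a point of a Borel set $C$ with probability*

$$
\int_{C\cap D(t,r)}k_{t,r}(\theta,\varphi)\,\sigma_d(\mathrm d\varphi).
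$$

*Proof.* Write $D=D(t,r)$. For Variant 1 take $k_{t,r}:=1/\sigma_d(D)$.

For Variant 2 let $a(\theta,\varphi)\in[0,2\pi]$ be the length of the intersection of $D$ with the great circle through $\theta$ and $\varphi$, and let $a(\theta,\pm\theta):=1$. This function is symmetric, and it is measurable in $(t,r,\theta,\varphi)$ by Tonelli's theorem. Away from $\pm\theta$, the function $a(\theta,\cdot)$ is constant on each great circle through $\theta$. Hence the probability in question is the left side of (1) with $g=\mathbb 1_{C\cap D}/a(\theta,\cdot)$, and we can take $k_{t,r}:=w/a$. ∎

**Lemma B.2.** *For $x\in G$ we have $f(x)\,Q(x,\mathrm dx')=p(x,x')\,m(\mathrm dx')$, where*

$$
p(r\theta,s\varphi):=\int_0^{\min\{f(r\theta),\,f(r\varphi),\,f(s\varphi)\}}\frac{k_{t,r}(\theta,\varphi)}{b(t,\varphi)}\,\mathrm dt.\tag{3}
$$

*Proof.* On the event that no step fails, the outcome $(t,\varphi,s)$ of the three steps has density

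$$
\frac{\mathbb 1\{t<f(r\theta)\}}{f(r\theta)}\cdot\mathbb 1\{t<f(r\varphi)\}\,k_{t,r}(\theta,\varphi)\cdot\frac{\mathbb 1\{t<f(s\varphi)\}}{b(t,\varphi)}
$$

with respect to $\mathrm dt\,\sigma_d(\mathrm d\varphi)\,\mathrm ds$. Integrate over $t>0$. ∎

The next lemma only checks that the algorithm is defined.

**Lemma B.3.** *For both variants, $\nu$-almost every state is admissible.*

*Proof.* For the direction update it suffices, by Fubini's theorem, to fix $t,r$ and show that the update almost surely succeeds from almost every $\theta\in D=D(t,r)$. Variant 1 fails only if $D$ itself is null. For Variant 2 consider

$$
N:=\{(\theta,\varphi)\in D\times\mathbb S^{d-1}\mid a(\theta,\varphi)=0\}.
$$

By the definition of $a$, the section of $N$ at a fixed $\varphi$ meets every great circle through $\varphi$ in length zero. It is therefore null by Corollary A.2, and so $N$ is null. Thus for almost every $\theta\in D$ we have $a(\theta,\cdot)>0$ almost everywhere. By Corollary A.2 again, almost every great circle through such a $\theta$ meets $D$ in positive length.

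The radius update fails only if $(t,r,\varphi)$ satisfies $r\in R(t,\varphi)$ and $b(t,\varphi)\in\{0,\infty\}$. These triples form a null set: $b=\infty$ is covered by (2), and $b(t,\varphi)=0$ confines $r$ to a null set. So for almost every $r$ the bad pairs $(t,\varphi)$ form a null set. They are almost surely avoided, since $(t,\varphi)$ has a density by Lemma B.1. ∎

*Proof of Theorem 3.1.* The first claim is Lemma B.3. By Lemma B.2 and Tonelli's theorem, the $m$-density of $\nu Q$ at $s\varphi$ is

$$
\int p(x,s\varphi)\,m(\mathrm dx)=\int_0^{f(s\varphi)}\frac1{b(t,\varphi)}\int_{R(t,\varphi)}\int_{D(t,r)}k_{t,r}(\theta,\varphi)\,\sigma_d(\mathrm d\theta)\,\mathrm dr\,\mathrm dt .
$$

Note that $r\in R(t,\varphi)$ means $\varphi\in D(t,r)$. By the symmetry of $k_{t,r}$, the innermost integral is therefore the probability that a direction update from $\varphi$ succeeds, which is at most $1$. The integral over $r$ is then at most $b(t,\varphi)$, and the whole expression is at most $f(s\varphi)$. Hence $\nu Q\le\nu$. Both measures have mass one by Lemma B.3, so they are equal. ∎

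For convergence we need one more lemma. In it, $\nu$ may be any probability measure, $\nu(h)$ denotes $\int h\,\mathrm d\nu$, and all norms refer to $\nu$.

**Lemma B.4.** *Let $\pi(\mathrm dx,\mathrm dx')=q(x,x')\,\nu(\mathrm dx)\,\nu(\mathrm dx')$ have both marginals equal to $\nu$, and let $q>0$ hold $\nu\otimes\nu$-almost everywhere. Put*

$$
Kh(x'):=\int h(x)\,q(x,x')\,\nu(\mathrm dx).
$$

*Then $\|K^nh-\nu(h)\|_1\to0$ for every real $h\in L^1(\nu)$.*

*Proof.* By the assumption on the marginals, $K$ preserves integrals and increases neither the $L^1$ norm nor the $L^\infty$ norm. Replacing $h$ by $g$ thus changes $\|K^nh-\nu(h)\|_1$ by at most $2\|h-g\|_1$, so we may assume that $h$ is bounded.

Let $h_n:=K^nh$ and $\Delta_n(x,x'):=h_n(x)-h_{n+1}(x')$. The definition of $K$ gives $\int h_n(x)h_{n+1}(x')\,\mathrm d\pi=\|h_{n+1}\|_2^2$. Expanding the square, we get

$$
\int\Delta_n^2\,\mathrm d\pi=\|h_n\|_2^2-\|h_{n+1}\|_2^2.\tag{4}
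$$

The right side telescopes, so $\sum_n\Delta_n^2$ is $\pi$-integrable and $\Delta_n\to0$ holds $\pi$-almost everywhere. Since $q>0$, it also holds $\nu\otimes\nu$-almost everywhere. Finally, $\nu(h_n)=\nu(h)$ and $|\Delta_n|\le2\|h\|_\infty$, so dominated convergence yields

$$
\|h_{n+1}-\nu(h)\|_1=\int\Bigl|\int\Delta_n(x,x')\,\nu(\mathrm dx)\Bigr|\,\nu(\mathrm dx')\le\int|\Delta_n|\,\mathrm d(\nu\otimes\nu)\longrightarrow0.\qquad∎
$$

*Proof of Theorem 3.2.* On $G\times G$ put $q(x,x'):=p(x,x')/(f(x)f(x'))$. By Lemma B.2,

$$
Q(x,\mathrm dx')=q(x,x')\,\nu(\mathrm dx'),
$$

and by Theorem 3.1 both marginals of $q\cdot(\nu\otimes\nu)$ equal $\nu$.

Since $\varrho_\nu>0$, the upper limit of the integral in (3) is positive. By (2) and $k_{t,r}>0$, the integrand is positive for all $\varphi$ outside a fixed null set. Hence $q>0$ almost everywhere, and Lemma B.4 applies.

If $x_0$ is admissible, then $h:=q(x_0,\cdot)$ satisfies $\nu(h)=1$, and $K^nh$ is the $\nu$-density of $Q^{n+1}(x_0,\cdot)$. Therefore

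$$
\sup_A|Q^{n+1}(x_0,A)-\nu(A)|\le\|K^nh-1\|_1\longrightarrow0.\qquad∎
$$

**Remark B.5.** If $\varrho_\nu$ is lower semicontinuous, then every $x\in G$ is admissible. Indeed, $D(t,r)$ is then an open set containing $\theta$, and $R(t,\varphi)$ is an open set containing $r$, so no step meets a set of measure zero. Moreover, $b(t,\varphi)<\infty$ almost surely by (2), because $\varphi$ has a density.
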